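\documentclass{article}
\usepackage{fullpage}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{When Is Switching Importance Sampling Efficient for\\ Non-preemptive Priority Queues?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay quantiles of a non-preemptive M/M/1 priority queue can be estimated by simulating each regenerative cycle at modified constant rates until a long delay is certain. We ask what the best choice of these rates can achieve. For any number of classes, any target class and any $q>1$, we identify a compact convex set of rates. Outside it, the $q$-th moment of the tail estimator is infinite at all large delay levels. In its interior, we find the exact decay exponent of that moment. The best exponent over all rates is the value of a convex program, and we give explicit necessary and sufficient conditions for logarithmically efficient rates to exist. For the highest class, under explicit conditions, the exact cross-entropy rates give infinite variance at all large levels. The quantile estimator then fails to converge at the square-root rate.
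\end{abstract}

\section{INTRODUCTION}
Delay guarantees for switches and servers concern very small tail probabilities, so checking them by simulation requires variance reduction. For a server with non-preemptive priorities, \citet{guang} proposed a regenerative importance sampling (IS) algorithm. It replaces each arrival and service rate by another constant, and switches back to the true rates when an arriving job of the target class is certain to be late. The constants are tuned by the cross-entropy (CE) method. The confidence intervals rest on a central limit theorem (CLT) that assumes a finite moment of order $2+\varepsilon$.

We determine when this assumption holds, and whether any tuning makes the algorithm efficient. The difficulty is that one set of rates has to serve three purposes. It drives the system through ordinary congestion, it builds up the work that a late job finds on arrival, and it generates the jobs that overtake the late job. Each purpose corresponds to a convex function of one variable. These three functions give the moment exponents for given rates (Theorem~\ref{thm:moment}), the best exponent over all rates (Theorem~\ref{thm:best}), and an explicit criterion for efficiency (Theorem~\ref{thm:eff}). The last two results allow the rates to depend on the delay level.

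The criterion is restrictive. Let $\rho_l$ be the load of class $l$, where class 1 has the highest priority. With two classes and equal service rates, the low class has logarithmically efficient rates if and only if
\[
\rho_2\le(1-\sqrt{\rho_1})(2\sqrt{\rho_1}-1).
\]
With any number of classes, class 1 has no efficient rates once the other classes carry a load of at least $(1-\rho_1)/2$, however short their jobs are. In that case the exact CE rates give infinite variance at all large levels (Theorem~\ref{thm:ce}). We also show that infinite variance invalidates the conclusion of the CLT, and that it occurs for all the IS rates tabulated by \citet{guang}.

The closest earlier results concern overflow in tandem queues. \citet{gk} showed that a state-independent change of measure suggested by large deviations can be inefficient, and \citet{rj} found infinite variance. For two nodes, \citet{deboer} showed that only one such measure can be efficient and studied its regions of efficiency and of infinite variance. \citet{buij} give necessary conditions for non-Markovian tandems. The principle that efficiency forces a particular twist goes back to \citet{sadowsky}; see \citet{gt} for abstract efficiency conditions. In our problem the service rates of the lower classes are not forced, and they must be optimized under two competing constraints. Our upper bounds use the Lyapunov and subsolution approach \citep{dsw,bgl}. For priority queues, \citet{aw} derived delay tail asymptotics, and \citet{seta} constructed efficient IS for two preemptive classes. We know of no earlier moment or efficiency analysis of the non-preemptive switching estimator. Theorem~\ref{thm:ce} contrasts with the examples of \citet{cgk}, where CE and variance minimization agree.

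\textbf{Organization of the paper:} Section~\ref{sec:model} defines the estimator. Section~\ref{sec:moment} computes its moments, and Section~\ref{sec:rates} studies the choice of rates. Section~\ref{sec:ci} draws the consequences for quantiles, and Section~\ref{sec:num} treats the published examples.

\section{PROBLEM SETTING}\label{sec:model}
There are $K\ge2$ classes. Class $l$ has Poisson arrivals of rate $\lambda_l>0$ and exponential service times of rate $\mu_l$, all independent. Smaller indices have non-preemptive priority, and each class is served in order of arrival. Put $\Lambda=\sum_l\lambda_l$ and $\rho_l=\lambda_l/\mu_l$, and assume $\rho=\sum_l\rho_l<1$. Fix a target class $k$, with steady-state response time $R_\infty$.

A cycle starts empty at time $0$, has its first arrival at $T_0$, and ends when the system empties at time $\alpha$. It contains $\alpha_k$ jobs of class $k$. The $n$-th of these has arrival time $T_n$, service start $E_n$, service time $S_n$ and response time $R_n$.

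Service times of classes $l\le k$ are revealed on arrival, and the others when service starts. Let $\FF_t$ be the resulting filtration. Let $N_l(t)$ count class-$l$ arrivals in $[0,t]$, and put $N=\sum_lN_l$. Let $J_l(t)$ and $B_l(t)$ be the number and the sum of the class-$l$ service times revealed by time $t$. Let $V_t$ be the remaining time of the job in service plus the service times of the waiting jobs of classes $l\le k$. All processes are right-continuous, so $V_{T_n}$ includes $S_n$. Then $R_n\ge V_{T_n}$, with equality if $k=1$.

The sampler has a level $\gamma>0$ and a rate vector $r=(a_1,\dots,a_K,b_1,\dots,b_K)\in(0,\infty)^{2K}$. It uses arrival rates $a_l$ and service rates $b_l$ up to
\[
\tau=\inf\{T_n: T_n<\alpha,\ V_{T_n}>\gamma\},
\]
and the true rates $r^0$ afterwards. We write $\tilde\EE$ for expectation under this law, and $P,\EE$ for the true law. Define
\[
L_t=\prod_{l}\Big(\frac{\lambda_l}{a_l}\Big)^{N_l(t)}e^{(a_l-\lambda_l)t}\Big(\frac{\mu_l}{b_l}\Big)^{J_l(t)}e^{(b_l-\mu_l)B_l(t)},
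\qquad
Y(x)=\sum_{n=1}^{\alpha_k}L_{E_n\wedge\tau}1_{\{R_n>x\}}.
\]
This is the cycle estimator of \citet{guang}, whose $\gamma_{\max}$ is our $\gamma$. It satisfies $\tilde\EE Y(x)=\EE[\alpha_k]P(R_\infty>x)$. For $q>1$ we study
\[
M_q(r,\gamma)=\tilde\EE\,[Y(\gamma)^q].
\]
The letter $C$ denotes finite constants that do not depend on $\gamma$.

\section{MOMENT ANALYSIS}\label{sec:moment}
We first rewrite moments as weighted expectations under the true law (Section~\ref{ss:psi}). We then prove a bound for such expectations (Section~\ref{ss:super}) and use it to find the exponents (Section~\ref{ss:exp}).

\subsection{Three Convex Functions}\label{ss:psi}
Put $\hat\lambda_l=\lambda_l^qa_l^{1-q}$, $\hat\mu_l=\mu_l^qb_l^{1-q}$, $d_l=q\mu_l-(q-1)b_l$, $c_l=q\lambda_l-(q-1)a_l$ and $c=\sum_lc_l$. Then $D_t=L_t^{q-1}$ equals
\begin{equation}\label{eq:D}
D_t=e^{(\Lambda-c)t}\prod_l(\hat\lambda_l/\lambda_l)^{N_l(t)}(\hat\mu_l/\mu_l)^{J_l(t)}e^{(\mu_l-d_l)B_l(t)}.
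\end{equation}
The job that triggers the switch is late, and $(\sum y_n)^q\ge\sum y_n^q$ for $y_n\ge0$. Changing measure therefore gives
\begin{equation}\label{eq:low}
M_q(r,\gamma)\ge G(r,\gamma):=\EE[D_\tau;\tau<\alpha],\qquad
M_q(r,\gamma)\ge\sum_n\EE[D_{E_n};R_n>\gamma,\ E_n<\tau\wedge\alpha].
\end{equation}
The \emph{weight} of an event concerning a time interval is the expectation, on that event, of the factor by which $D$ changes over the interval.

Let $g_l(\eta)=\hat\mu_l/(d_l-\eta)$ for $\eta<d_l$, and $g_l(\eta)=\infty$ otherwise. Define
\begin{align*}
\Psi_0(\eta)&=\sum_{l}\hat\lambda_lg_l(\eta)-c-\eta,\\
\Psi_1(\eta)&=\sum_{l\le k}\hat\lambda_lg_l(\eta)+\sum_{l>k}\hat\lambda_l-c-\eta,\\
\Psi_2(\eta)&=\sum_{l<k}\hat\lambda_lg_l(\eta)+\hat\lambda_kg_k(0)+\sum_{l>k}\hat\lambda_l-c-\eta.
\end{align*}
They belong to three processes. The first, $X^0$, is the total workload. The second is $X^1=V$. The third, $X^2$, is the work in the system that must be done before a tagged class-$k$ job starts service.

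When $\Psi_i(\eta)<\infty$, define a law $P^{i,\eta}$ for the input as follows. Class $l$ arrives at a rate equal to its term in $\Psi_i(\eta)$. If that term is $\hat\lambda_lg_l(x)$, its service rate is $d_l-x$. Until $X^i$ next reaches zero, it is a compound Poisson process minus $t$, with mean drift $\Psi_i'(\eta)$ under $P^{i,\eta}$. Comparing Poisson densities on an interval $(s,s+t]$ before that time gives
\begin{equation}\label{eq:twist}
\frac{D_{s+t}}{D_s}\,dP=\exp\{\Psi_i(\eta)t-\eta(X^i_{s+t}-X^i_s)\}\,dP^{i,\eta}.
\end{equation}
For $i=1,2$ this uses the fact that no job of a class $l>k$ starts service in the interval. For $i=0$, $D$ must be replaced by $\bar D$, the version of \eqref{eq:D} in which every service time is revealed on arrival.

The function $\Psi_0$ is strictly convex on $(-\infty,\min_ld_l)$ and tends to infinity at both ends. Let $\eta_0$ be its minimizer, and put
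\[
\CC_q=\{r:c\ge0,\ \Psi_0(\eta_0)\le0\},\qquad \CC_q^\circ=\{r:c>0,\ \Psi_0(\eta_0)<0\}.
\]
For $r\in\CC_q$ define
\[
\zeta=\max\{\eta:\Psi_1(\eta)\le0,\ \eta\le d_l\text{ for all }l>k\},\qquad
I_q(r)=\begin{cases}\zeta,&k=1,\\ \max_{0\le\xi\le\zeta}\{-\Psi_2(\xi)\},&k\ge2.\end{cases}
\]

Let $A_l(u)=\lambda_lu/(\mu_l-u)$ for $u<\mu_l$, and $A_l(u)=\infty$ otherwise. Note that $A_l(u)\ge\rho_lu$. Call class $l$ \emph{$u$-twisted} if $a_l=\lambda_l\mu_l/(\mu_l-u)$ and $b_l=\mu_l-u$. For $x,y>0$ we have $x^qy^{1-q}\ge qx-(q-1)y$, with equality only if $x=y$. Take $x=\lambda_l\mu_le^{-(\mu_l-u)s}$ and $y=a_lb_le^{-b_ls}$, and integrate over $s>0$. This gives the first of the inequalities
\begin{equation}\label{eq:young}
\hat\lambda_lg_l(qu)-c_l\ge qA_l(u),\qquad \hat\lambda_l\ge c_l,\qquad g_l(0)\ge1.
\end{equation}
The other two follow from $(x,y)=(\lambda_l,a_l)$ and $(x,y)=(\mu_l,b_l)$. For $u<\mu_l$, the first is an equality exactly when class $l$ is $u$-twisted. The second is an equality exactly when $a_l=\lambda_l$.

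\begin{lemma}\label{lem:convex}
The set $\CC_q$ is compact and convex, its interior is $\CC_q^\circ$, and $r^0\in\CC_q^\circ$. The function $I_q$ is concave and upper semicontinuous on $\CC_q$. For $r\in\CC_q$ we have $0<\eta_0\le\zeta$ and $\sum_l\hat\lambda_lg_l'(0)<1$, and
\[
-\eta\le\Psi_2(\eta)\le\Psi_1(\eta)\le\Psi_0(\eta)\qquad(\eta\ge0).
\]
\end{lemma}
\begin{proof}
The displayed inequalities follow from \eqref{eq:young}, as does $\Psi_0(\eta)\ge-(1-\rho)\eta$ for all real $\eta$. So $\eta_0\ge0$ on $\CC_q$. If $\eta_0=0$, this line would be tangent to $\Psi_0$ at $0$, contradicting $\Psi_0'(\eta_0)=0$. Hence $\eta_0>0$ and $\Psi_0'(0)<0$. Also $\zeta\ge\eta_0$, since $\Psi_1(\eta_0)\le0$. At $r^0$ we have $c=\Lambda$, $\Psi_0(0)=0$ and $\Psi_0'(0)=\rho-1$, so $r^0\in\CC_q^\circ$.

On $\CC_q$, each of the nonnegative quantities
\[
\hat\lambda_lg_l(0)-c_l=(\hat\lambda_l-c_l)+\hat\lambda_l(g_l(0)-1)
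\]
is at most $\eta_0\le q\mu_l$. The first summand confines $a_l$ to a compact subset of $(0,\infty)$, and the second then does the same for $b_l$.

Each $\hat\lambda_lg_l(\eta)$ is log-convex in $(a_l,b_l,\eta)$, each $\hat\lambda_l$ is convex, and $c$ and $d_l$ are affine. So the $\Psi_i$ are jointly convex and lower semicontinuous in $(r,\eta)$, and $\CC_q$ is compact and convex. The set $\CC_q^\circ$ is open and contains $(1-t)r+tr^0$ for $r\in\CC_q$ and $0<t\le1$, so it is the interior. Finally, the triples $(r,\eta,\xi)$ with $r\in\CC_q$, $\Psi_1(\eta)\le0$, $\eta\le d_l$ for $l>k$, and $0\le\xi\le\eta$ form a compact convex set. The function $I_q$ is a partial maximum over this set of $\eta$ or of $-\Psi_2(\xi)$. It is therefore concave and upper semicontinuous.
\end{proof}

\subsection{A Supermartingale Bound}\label{ss:super}
In the next lemma $\hat\lambda_l,\hat\mu_l,d_l,c$ are arbitrary positive numbers, from which $D$, $g_l$ and $\Psi_i$ are defined as above. Section~\ref{ss:ce} needs this generality.

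\begin{lemma}\label{lem:super}
Let $\eta,\eta'\in(0,\min_ld_l)$ satisfy $\Psi_1(\eta)<0$, $\Psi_0(\eta')<0$ and $g_l(\eta')\ge1$ for $l>k$. There are $z>1$ and $C$ such that, for all stopping times $T\ge T_0$,
\begin{equation}\label{eq:super}
\EE[z^{N(T)}D_Te^{\eta V_T};T<\alpha]\le C.
\end{equation}
Moreover, for each $j\ge1$,
\begin{equation}\label{eq:after}
\EE[D_\tau N(\alpha)^j;\tau<\alpha]\le C_j(1+\gamma)^je^{-\eta\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_t=\prod_{l>k}(zg_l(\eta'))^{N_l(t)-J_l(t)}\ge1$, which has one factor for each waiting job of lower priority. For $\beta>0$ and $t\ge T_0$ put
\[
F_t=z^{N(t)}D_t\big(\Pi_te^{\eta'V_t}+\beta e^{\eta V_t}\big)1_{\{t<\alpha\}}.
\]
While $V>0$, the generator multiplies the first summand of $F_t$ by at most
\[
z^2\sum_l\hat\lambda_lg_l(\eta')-c-\eta',
\]
and it multiplies the second by
\[
z\sum_{l\le k}\hat\lambda_lg_l(\eta)+z\sum_{l>k}\hat\lambda_l-c-\eta.
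\]
Both numbers are negative if $z$ is close to $1$. When $V$ reaches zero, either the cycle ends or a job of some class $l>k$ starts service. In the second case, averaging over its service time shows that the conditional mean of $F_t/F_{t-}$ is
\[
\frac{\Pi_{t-}/z+\beta g_l(\eta)}{\Pi_{t-}+\beta}.
\]
This is at most $1$ if $\beta\max_lg_l(\eta)\le1-1/z$. So $F$ is a nonnegative local supermartingale, and
\[
\EE F_{T_0}=\frac zc\sum_l\hat\lambda_l\big(g_l(\eta')+\beta g_l(\eta)\big)<\infty.
\]
Optional stopping and Fatou's lemma give \eqref{eq:super}.

Under $P$, the number of arrivals in a busy period started by work $w$ is dominated by a sum of $\lceil w\rceil$ i.i.d.\ variables with all moments finite. The work at time $\tau$ is $V_\tau$ plus at most $N(\tau)$ unrevealed exponential service times. Hence $\EE[N(\alpha)^j\mid\FF_\tau]\le C_j(1+N(\tau)+V_\tau)^j$ on $\{\tau<\alpha\}$. Since $V_\tau>\gamma$, this is at most a constant times $(1+\gamma)^je^{-\eta\gamma}z^{N(\tau)}e^{\eta V_\tau}$. Now \eqref{eq:after} follows from \eqref{eq:super}.
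\end{proof}

\subsection{Exponents for Given Rates}\label{ss:exp}
\begin{theorem}\label{thm:moment}
Let $q>1$.
\begin{itemize}
\item[(a)] If $c\le0$, then $M_q(r,\gamma)=\infty$ for every $\gamma$. If $r\notin\CC_q$, there are $\gamma_0$ and a neighborhood of $r$ on which $G(\cdot,\gamma)=M_q(\cdot,\gamma)=\infty$ for all $\gamma\ge\gamma_0$.
\item[(b)] If $r\in\CC_q$ and $r_\gamma\to r$ as $\gamma\to\infty$, then $\liminf\gamma^{-1}\log M_q(r_\gamma,\gamma)\ge-I_q(r)$.
\item[(c)] If $r\in\CC_q^\circ$, then $\tilde\EE[Y(0)^q]<\infty$ for every $\gamma$, and $\gamma^{-1}\log M_q(r,\gamma)\to-I_q(r)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Consider cycles whose first job has class $k$ and a service time in $(\gamma,\gamma+1)$. They contribute a positive multiple of $\int_0^\infty e^{-ct}dt$ to $G$. This proves the first claim, and the second when $c<0$.

Now suppose that $\kappa=\Psi_0(\eta_0)>0$. A \emph{block} is an interval of length $h^2$ with at most $C_0h^2$ arrivals, during which $X^0$ stays in $[h/2,3h]$, and at whose end $X^0\in[h,2h]$. Under $P^{0,\eta_0}$ the workload has zero drift and finite variance. Take $C_0$ larger than the total arrival rate under this law. By Donsker's theorem and the law of large numbers, a block has probability at least some $p_0>0$, uniformly over large $h$ and starting points in $[h,2h]$. By \eqref{eq:twist}, its $\bar D$-weight is at least $p_0e^{\kappa h^2-|\eta_0|h}$. Fix $h\ge2$ so that this is at least $3$. The number of arrivals in a block and their total work are bounded. So the $\bar D$-weight is at least $2$ for all rates $r'$ near $r$.

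Let $\gamma\ge3h+2$, and consider the following cycles. The first job arrives before time $1$ with a service time in $[h,2h]$, and $j$ blocks follow. The next arrival comes within time $1/2$, and has class $K$ and a service time in $[1,2]$. Nothing else arrives until this job starts service. The next arrival then comes within time $1/2$, and has class $k$ and a service time in $(\gamma,\gamma+1)$.

Before this last arrival $V\le X^0\le\gamma$, so it occurs at $\tau<\alpha$. All service times have been revealed by then, so $D_\tau=\bar D_\tau$. The pieces before and after the blocks have $\bar D$-weights bounded below independently of $j$. Thus $G(r',\gamma)$ exceeds a positive constant times $2^j$ for every $j$.

(b) We construct events on which the elapsed time, the number of arrivals and the revealed work are $O(\gamma)$. On them, replacing $r$ by $r_\gamma$ changes $\log D$ by $o(\gamma)$. It is therefore enough to compute their weights at $r$.

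Fix $v\in(0,1)$ and $\eta>\zeta$ close to $\zeta$. We claim that the cycle can reach $V=v\gamma+o(\gamma)$, without a switch, with weight at least $e^{-\eta v\gamma-o(\gamma)}$. If $\zeta=d_l$ for some $l>k$, let the first job arrive before time $1$, with class $l$ and a service time in $[v\gamma,v\gamma+1]$. Otherwise $\zeta$ is the largest zero of $\Psi_1$, so $\Psi_1(\eta)$ and $\Psi_1'(\eta)$ are positive and finite. Let the first job arrive before time $1$ with a service time in $[1,2]$, and continue for time $v\gamma/\Psi_1'(\eta)$. With $P^{1,\eta}$-probability bounded away from zero, $V$ does not reach zero, it stays within $o(\gamma)$ of its mean line, and there are $O(\gamma)$ arrivals. The claim follows from \eqref{eq:twist}.

If $k=1$, take $v=1-\epsilon$. Let the next arrival come within unit time, with class 1 and a service time in $[2\epsilon\gamma,2\epsilon\gamma+1]$. It triggers the switch, at the cost of a factor $e^{-2d_1\epsilon\gamma-O(1)}$. Use the first bound in \eqref{eq:low}, and let $\epsilon\downarrow0$ and $\eta\downarrow\zeta$.

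If $k\ge2$, let $\xi$ attain the maximum that defines $I_q(r)$, and put $w=-\Psi_2'(\xi)$. Since $\Psi_2'(0)<0$, we have $\xi>0$ and $0\le w<1$. Also $w=0$ unless $\xi=\zeta$, so $\xi w=\zeta w$. By Lemma~\ref{lem:convex}, for small $\epsilon>0$ both $v=w+\epsilon$ and $v'=\epsilon+\hat\lambda_kg_k'(0)$ are less than $1$.

After $V$ reaches $v\gamma+o(\gamma)$, let the next arrival come within unit time, with class $k$ and a service time at most $1$. Tag this job and continue for time $\gamma$. With $P^{2,\xi}$-probability tending to one, there are $O(\gamma)$ arrivals and, up to $o(\gamma)$, $X^2$ moves linearly from $v\gamma$ to $\epsilon\gamma$ while $V$ moves linearly from $v\gamma$ to $v'\gamma$. Then no switch occurs and the tagged job is late. Finally, allow no arrival until it starts service, which has weight $e^{-c\epsilon\gamma-o(\gamma)}$. By \eqref{eq:twist}, the total weight is at least
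\[
\exp\big\{\gamma[-\eta(w+\epsilon)+\Psi_2(\xi)+\xi w-c\epsilon]-o(\gamma)\big\}.
\]
Use the second bound in \eqref{eq:low}, and let $\epsilon\downarrow0$ and $\eta\downarrow\zeta$.

(c) Here $\Psi_1(\eta_0)<0$ and $\eta_0<\zeta$. By convexity, Lemma~\ref{lem:super} applies with $\eta'=\eta_0$ and any $\eta\in[\eta_0,\zeta)$. We have $Y(x)\le Y'(x)+Y''$, where
\[
Y'(x)=\sum_nL_{E_n}1_{\{R_n>x,\ E_n<\tau\wedge\alpha\}},\qquad Y''=L_\tau N(\alpha)1_{\{\tau<\alpha\}}.
\]
By \eqref{eq:after}, $\tilde\EE[(Y'')^q]\le C(1+\gamma)^qe^{-\eta\gamma}$.

Take $\xi\in(0,\eta]$ with $s=-\Psi_2(\xi)>0$; for instance $\xi=\eta$ qualifies. Tag job $n$, so that $X^2$ starts from $V_{T_n}-S_n$ and reaches zero at $E_n$. By \eqref{eq:twist}, the process $D_te^{\xi X^2_t+s(t-T_n)}$ stopped at $E_n$ is a nonnegative martingale. Since $s\le\xi\le\eta$ and $N(T_n)\ge n$, \eqref{eq:super} gives
\[
\EE[D_{E_n}e^{sR_n};T_n<\alpha]\le\EE[D_{T_n}e^{\xi(V_{T_n}-S_n)+sS_n};T_n<\alpha]\le Cz^{-n}.
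\]
Minkowski's inequality now yields $\tilde\EE[Y'(x)^q]\le Ce^{-sx}$. Taking $x=0$ proves finiteness.

If $k=1$, then $Y'(\gamma)=0$, and letting $\eta\uparrow\zeta$ gives the upper bound on the exponent. If $k\ge2$, also let $\xi$ tend to the maximizer in $I_q(r)$, and note that $I_q(r)\le\zeta$. Part (b) gives the matching lower bound.
\end{proof}

The number $\delta=I_q(r^0)$ does not depend on $q$. At $r^0$ the variable $Y(\gamma)$ is a count, so $P(Y(\gamma)\ge1)\le\EE Y(\gamma)\le M_q(r^0,\gamma)$. The proof of (b) bounds the first of these quantities from below. We thus recover the decay rate of the delay tail \citep[cf.][]{aw}:
\begin{equation}\label{eq:delta}
\gamma^{-1}\log P(R_\infty>\gamma)\to-\delta.
\end{equation}

\section{CHOICE OF RATES}\label{sec:rates}
\subsection{The Best Exponent}
\begin{theorem}\label{thm:best}
For every $q>1$,
\[
\lim_{\gamma\to\infty}\frac1\gamma\log\inf_{r\in(0,\infty)^{2K}}M_q(r,\gamma)=-I_q^*,\qquad\text{where }I_q^*=\max_{r\in\CC_q}I_q(r).
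\]
Moreover, if $M_q(r_\gamma,\gamma)<\infty$ along a sequence $\gamma\to\infty$, then $\operatorname{dist}(r_\gamma,\CC_q)\to0$ along that sequence.
\end{theorem}
\begin{proof}
For small $\epsilon>0$, the points at distance exactly $\epsilon$ from $\CC_q$ form a compact subset of $(0,\infty)^{2K}$. By Theorem~\ref{thm:moment}(a), $G(\cdot,\gamma)$ is infinite on this whole set for large $\gamma$. On each path $\log L_\tau$ is convex in $r$, so $G(\cdot,\gamma)$ is convex. It is also finite at $r^0$. Hence it is infinite at all points at distance at least $\epsilon$ from $\CC_q$. This proves the second claim.

Consequently, every sequence of near-minimizers has a subsequence converging to a point of $\CC_q$. Theorem~\ref{thm:moment}(b) then gives the lower bound. For the upper bound, let $r$ maximize $I_q$ and apply Theorem~\ref{thm:moment}(c) to $(1-t)r+tr^0\in\CC_q^\circ$. By concavity, its exponent is at least $(1-t)I_q^*+t\delta$. Let $t\downarrow0$.
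\end{proof}

\subsection{A Criterion for Efficiency}
Jensen's inequality and \eqref{eq:delta} give $I_q^*\le q\delta$. We say that class $k$ \emph{has $q$-efficient rates} if equality holds. By Theorem~\ref{thm:best}, this means that $M_q(r_\gamma,\gamma)=P(R_\infty>\gamma)^{q+o(1)}$ for some rates $r_\gamma$. The case $q=2$ is logarithmic efficiency.

If $k=1$, put $\mathcal H=\{1\}$, $A=A_1$ and $\phi=\mu_1-\lambda_1$, so that $A(\phi)=\phi$. If $k\ge2$, put $\mathcal H=\{1,\dots,k-1\}$ and $A=\sum_{l<k}A_l$, and let $\phi\in(0,\min_{l<k}\mu_l)$ solve $A'(\phi)=1$. For $l>k$, let $g_l^*(\eta)$ be the value of $g_l(\eta)$ at
\begin{equation}\label{eq:b}
b_l=\min\Big\{\mu_l-\frac\eta q,\ \frac{q(\mu_l-\phi)}{q-1}\Big\}.
\end{equation}

\begin{theorem}\label{thm:eff}
Class $k$ has $q$-efficient rates if and only if the following three conditions hold.
\begin{itemize}
\item[(E1)] $\mu_l>\phi$ for all $l>k$. If $k\ge2$, also $A_k(q\phi)\le q(\phi-A(\phi))$.
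\item[(E2)] $(q-1)A(\phi)\le\Lambda$.
\item[(E3)] For some $\eta\in(0,q\phi)$,
\[
A(\eta-(q-1)\phi)+(q-1)A(\phi)+1_{\{k\ge2\}}A_k(\eta)+\sum_{l>k}\lambda_l(g_l^*(\eta)-1)\le\eta,
\]
where the third term is absent if $k=1$.
\end{itemize}
If they hold, with (E2) and (E3) strict, the following fixed rates are $q$-efficient. The classes in $\mathcal H$ are $\phi$-twisted. Class $k$ keeps its true rates if $k\ge2$. Each class $l>k$ has $a_l=\lambda_l$ and $b_l$ given by \eqref{eq:b}.
\end{theorem}
\begin{proof}
Call $r$ a \emph{candidate} if it has the form just described, except that the $b_l$ with $l>k$ need only satisfy $d_l\ge q\phi$. A $\phi$-twisted class has $\hat\lambda_l\hat\mu_l=\lambda_l\mu_l$, $d_l=\mu_l+(q-1)\phi$ and $c_l=\lambda_l-(q-1)A_l(\phi)$. So a candidate has $c=\Lambda-(q-1)A(\phi)$ and
\begin{equation}\label{eq:cand}
\begin{aligned}
\Psi_1(\eta)&=A(\eta-(q-1)\phi)+(q-1)A(\phi)+1_{\{k\ge2\}}A_k(\eta)-\eta,\\
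\Psi_0(\eta)&=\Psi_1(\eta)+\sum_{l>k}\lambda_l(g_l(\eta)-1).
\end{aligned}
\end{equation}
As a function of $b_l$, $g_l(\eta)$ is convex with its minimum at $\mu_l-\eta/q$. Hence \eqref{eq:b} minimizes it subject to $d_l\ge q\phi$.

\emph{Sufficiency.} By (E2) and (E3), the stated rates lie in $\CC_q$, and they lie in $\CC_q^\circ$ if these inequalities are strict. We have $\Psi_1(q\phi)=0$ if $k=1$, and $\Psi_1(q\phi)\le0$ by (E1) if $k\ge2$. So $\zeta\ge q\phi$. If $k=1$, then $I_q(r)\ge q\phi\ge q\delta$. If $k\ge2$, then
\[
I_q(r)\ge-\Psi_2(q\phi)=q(\phi-A(\phi))\ge q\delta,
\]
because $\phi$ maximizes $u-A(u)$. Thus $I_q^*=q\delta$. In the strict case, Theorem~\ref{thm:moment}(c) applies to these fixed rates.

\emph{Necessity.} Let $r\in\CC_q$ have $I_q(r)=q\delta$. Let $\theta$ be the positive zero of $\sum_{l\le k}A_l(u)-u$. The value of $\zeta$ at $r^0$ is $\zeta^0=\min\{\theta,\min_{l>k}\mu_l\}$. By \eqref{eq:young}, $\Psi_1(qu)\ge q(\sum_{l\le k}A_l(u)-u)$. Also $d_l<q\mu_l$. Hence $\zeta\le q\zeta^0$, and the equality cases of \eqref{eq:young} show that
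\begin{equation}\label{eq:rigid}
\zeta=q\zeta^0\quad\Longrightarrow\quad\zeta^0=\theta,\ \text{ all classes $l\le k$ are $\theta$-twisted, and $a_l=\lambda_l$ for $l>k$.}
\end{equation}
If $k=1$, then $\zeta=q\zeta^0$ and $\theta=\phi$, so $r$ is a candidate.

If $k\ge2$, let $qu\in(0,\zeta]$ attain the maximum in $I_q(r)$. Then
\[
q\delta=-\Psi_2(qu)\le q(u-A(u))\le q\max_{0\le x\le\zeta^0}(x-A(x))=q\delta.
\]
So the classes $l<k$ are $u$-twisted, class $k$ is $0$-twisted, and $a_l=\lambda_l$ for $l>k$. Class $k$ cannot also be $\theta$-twisted, so \eqref{eq:rigid} gives $u<\zeta^0$. Thus $u$ is an interior maximizer, $u=\phi$, and $r$ is again a candidate. By \eqref{eq:cand}, $\Psi_1'(q\phi)=A_k'(q\phi)>0$. Therefore $\Psi_1(q\phi)\le\Psi_1(\zeta)\le0$, which is the second part of (E1).

In both cases, $q\phi\le d_l<q\mu_l$ gives the first part of (E1), and $c\ge0$ gives (E2). In both cases $\Psi_1'(q\phi)>0$, so $0<\eta_0<q\phi$. Since $g_l^*(\eta_0)\le g_l(\eta_0)$, (E3) holds with $\eta=\eta_0$.
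\end{proof}

\begin{corollary}\label{cor}
Let $q=2$.
\begin{itemize}
\item[(i)] If class 1 has efficient rates, then $\sum_{l\ge2}\rho_l<(1-\rho_1)/2$.
\item[(ii)] If $K=2$ and $\mu_1=\mu_2$, class 2 has efficient rates if and only if $\rho_2\le(1-\sqrt{\rho_1})(2\sqrt{\rho_1}-1)$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Write $\eta=\phi+u$ in (E3), where $|u|<\phi$. By \eqref{eq:young}, $\lambda_l(g_l^*(\eta)-1)\ge\rho_l\eta$. Hence
\[
(\phi+u)\sum_{l\ge2}\rho_l\le u-A_1(u)\le(1-\rho_1)u,
\]
and $u/(\phi+u)<1/2$.

(ii) Scale time so that $\mu_1=1$, and put $s=\sqrt{\rho_1}$. Then $\phi=1-s$ and $A(\phi)=s(1-s)$, and (E1) is the stated inequality. It forces $s>1/2$, which gives (E2). It also gives (E3), because $\Psi_0=\Psi_1$ is nonpositive at $2\phi$ and has positive slope there.
\end{proof}

\begin{remark}
The conditions on $c$ come only from the initial idle period. If its length and the class of the first job are drawn from the true law, the same proofs give Theorems~\ref{thm:moment}--\ref{thm:eff} with (E2) and all statements about the sign of $c$ removed. Corollary~\ref{cor} is unchanged.
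\end{remark}

\subsection{The Cross-Entropy Rates}\label{ss:ce}
Let $k=1$ and $\phi=\mu_1-\lambda_1$. Let $H$ be the number of class-1 jobs in a cycle with $R_n>\gamma$, so that $H>0$ exactly when $\tau<\alpha$. Write $\EE^*[X]=\EE[HX]/\EE[H]$. With exact expectations in place of sample averages, the CE update in equations (7) and (8) of \citet{guang} returns the vector $r^{\rm CE}_\gamma$ with components
\[
a_l=\frac{\EE^*N_l(\tau)}{\EE^*\tau},\qquad b_l=\frac{\EE^*J_l(\tau)}{\EE^*B_l(\tau)}.
\]

\begin{theorem}\label{thm:ce}
Let $k=1$. Then $M_2(r^{\rm CE}_\gamma,\gamma)=\infty$ for all large $\gamma$ in each of the following cases.
\begin{itemize}
\item[(a)] $\mu_l<\phi$ for some $l\ge2$.
\item[(b)] $\phi>\Lambda$.
\item[(c)] All $\mu_l\ge\phi$, and for every $u\in(0,\phi)$,
\[
\sum_{l\ge2}\lambda_l\Big[\Big(\frac{2\mu_l}{2\mu_l-\phi-u}\Big)^2-1\Big]>u-A_1(u).
\]
\end{itemize}
In particular, the conclusion holds whenever $\sum_{l\ge2}\rho_l\ge(1-\rho_1)/2$.
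\end{theorem}
\begin{proof}
Suppose that the moment is finite along a sequence $\gamma\to\infty$. By Theorem~\ref{thm:best}, we may assume that $r_\gamma^{\rm CE}\to r\in\CC_2$. Since $\sum_lB_l(\tau)\ge V_\tau>\gamma$ and $J_l\le N_l$, the CE rates satisfy $\gamma\le\sum_l(a_l/b_l)\,\EE^*\tau$. So, along the sequence,
\begin{equation}\label{eq:linear}
\liminf\gamma^{-1}\EE^*\tau>0.
\end{equation}
Now let $D$ be any process of the form \eqref{eq:D} to which Lemma~\ref{lem:super} applies. Jensen's inequality, the bound $H\le N(\alpha)$, \eqref{eq:after} and \eqref{eq:delta} give
\begin{equation}\label{eq:jensen}
\limsup\gamma^{-1}\EE^*\log D_\tau\le\delta-\eta.
\end{equation}
We apply this to small perturbations of $D\equiv1$ that leave $g_l$ unchanged for $l\ge2$. For these, the hypotheses on $c$ and $\eta'$ hold by continuity.

In case (a), $\delta=\min_{l\ge2}\mu_l<\phi$. Take $D_t=e^{\epsilon t}$, for which $\Psi_1(\eta)=A_1(\eta)-\eta+\epsilon$. For a small fixed $\epsilon>0$ this is negative near $\eta=\delta$. Letting $\eta\uparrow\delta$ in \eqref{eq:jensen} gives $\EE^*\tau=o(\gamma)$, contrary to \eqref{eq:linear}.

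If (a) fails, then $\delta=\phi$. Take $D_t=e^{\epsilon\Gamma_t}$, where $\epsilon$ is small and of either sign, and $\Gamma_t$ is one of
\[
N_1(t)-\mu_1t,\qquad J_1(t)-\lambda_1B_1(t),\qquad N_l(t)-\lambda_lt\quad(l\ge2).
\]
The corresponding values of $\Psi_1(\phi)$ are
\[
\mu_1(e^\epsilon-1-\epsilon),\qquad\mu_1\Big(\frac{e^\epsilon}{1+\epsilon}-1\Big),\qquad\lambda_l(e^\epsilon-1-\epsilon).
\]
All are $O(\epsilon^2)$, while $\Psi_1'(\phi)\to\mu_1/\lambda_1-1>0$ as $\epsilon\to0$. So \eqref{eq:jensen} holds with $\eta=\phi-C\epsilon^2$. Dividing by $|\epsilon|$ and letting $\epsilon\to0$ from both sides gives $\EE^*\Gamma_\tau=o(\gamma)$. Together with \eqref{eq:linear} and $J_1=N_1$, this shows that the limit $r$ has $a_1=\mu_1$, $b_1=\lambda_1$ and $a_l=\lambda_l$ for $l\ge2$.

Thus class 1 is $\phi$-twisted at $r$. Since $r\in\CC_2$, we have $c=\Lambda-\phi\ge0$, which excludes (b). Formula \eqref{eq:cand} holds at $r$, and $\eta_0=\phi+u$ with $|u|<\phi$. Minimizing $g_l(\eta_0)$ over all $b_l$ in $\Psi_0(\eta_0)\le0$ gives
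\[
0<\sum_{l\ge2}\lambda_l\Big[\Big(\frac{2\mu_l}{2\mu_l-\phi-u}\Big)^2-1\Big]\le u-A_1(u).
\]
This forces $u\in(0,\phi)$ and excludes (c). As in Corollary~\ref{cor}(i), it also implies $\sum_{l\ge2}\rho_l<(1-\rho_1)/2$, which proves the last claim.
\end{proof}

\section{CONFIDENCE INTERVAL}\label{sec:ci}
Let $Q$ be the $p$-quantile of $R_\infty$, and fix $\gamma>Q$ and $r$. Take $m$ independent IS cycles with outputs $Y^i(\cdot)$, and independently $m$ ordinary cycles with counts $\alpha_k^i$. The quantile estimator is
\[
\hat Q_m=\inf\Big\{x:\sum_{i=1}^mY^i(x)<(1-p)\sum_{i=1}^m\alpha_k^i\Big\}.
\]
The CLT of \citet{guang} assumes that $Z^i(x)=Y^i(x)-P(R_\infty>x)\alpha_k^i$ has a moment of order $2+\varepsilon$ that is bounded for $x$ near $Q$.

\begin{proposition}\label{prop:clt}
If $r\in\CC_2^\circ$, this moment assumption holds. If $M_2(r,\gamma)=\infty$, then $\sqrt m\,|\hat Q_m-Q|\to\infty$ in probability.
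\end{proposition}
\begin{proof}
By continuity, a point of $\CC_2^\circ$ lies in $\CC_q^\circ$ for some $q>2$. Also $Y(x)\le Y(0)$, and $\alpha_k$ has all moments. So the first claim follows from Theorem~\ref{thm:moment}(c).

For the second, fix $h>0$ and put $x_\pm=Q\pm h/\sqrt m$. If $x_-<\hat Q_m<x_+$, then both $\sum_iY^i(Q)$ and $(1-p)\sum_i\alpha_k^i$ lie between $\sum_iY^i(x_+)$ and $\sum_iY^i(x_-)$. On this event,
\begin{equation}\label{eq:sand}
|\Sigma_m|\le m^{-1/2}\sum_i\big(Y^i(x_-)-Y^i(x_+)\big),\qquad\text{where }\Sigma_m=m^{-1/2}\sum_iZ^i(Q).
\end{equation}
The response time is a waiting time plus an independent exponential service time, so its density is at most $\mu_k$. Hence the bound in \eqref{eq:sand} has mean at most $2h\mu_k\EE\alpha_k$, and it is tight.

It remains to show that $|\Sigma_m|\to\infty$ in probability. This is classical for summands of infinite variance, and $Z^1(Q)$ has infinite variance because $Y(Q)\ge Y(\gamma)$. In detail, let $\varphi$ be its characteristic function. Fatou's lemma, applied to $Z^1(Q)-Z^2(Q)$, gives $m(1-|\varphi(t/\sqrt m)|^2)\to\infty$ for $t\ne0$. So $\varphi(t/\sqrt m)^m\to0$. Integrating against the standard normal density shows that the mean of $e^{-\Sigma_m^2/2}$ tends to zero.
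\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:num}
The results in this section are evaluations of the formulas above, with $q=2$. No simulation is involved.

\subsection{Existence of Efficient Rates}
For $(\lambda_1,\lambda_2,\mu_1,\mu_2)=(0.6,0.04,1,1)$ and $k=1$, the conditions of Theorem~\ref{thm:eff} hold strictly with $\eta=0.6$. So $(a_1,a_2,b_1,b_2)=(1,0.04,0.6,0.7)$ is logarithmically efficient.

\citet{guang} study three systems. The system $(0.2,0.4,2,1)$ has $\mu_2<\mu_1-\lambda_1$. Their eight-class switch has $\mu_K=\mu_1/14<\mu_1-\lambda_1$, taking service times proportional to packet sizes. The system $(0.1,0.2,1,1)$ has $\mu_1-\lambda_1>\Lambda$. In all three, the highest class has no efficient rates, and its exact CE rates give infinite variance at all large levels. In the last system the low class has no efficient rates either, by Corollary~\ref{cor}(ii).

\subsection{The Published Rates}
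Table 2 of \citet{guang} lists three rate vectors for the system $(0.1,0.2,1,1)$. They are used to estimate the quantiles $8.524$ and $11.541$, so the relevant levels exceed $8.5$.

\begin{proposition}\label{prop:table}
In this system, $M_2(r,\gamma)=\infty$ for all $\gamma\ge8.5$ in each of the following cases: the benchmark rates $(0.333,0.500,0.300,0.300)$ with $k=1$ or $2$; the CE rates $(0.219,0.435,0.341,0.339)$ with $k=2$; and the CE rates $(0.330,0.224,0.234,0.238)$ with $k=1$.
\end{proposition}
\begin{proof}
The first two vectors have $c=0.6-a_1-a_2<0$, so Theorem~\ref{thm:moment}(a) applies. The third has $c=0.046$, $d_1=1.766$, $d_2=1.762$, $\hat\lambda_2\hat\mu_2>0.75$ and $\hat\lambda_1\hat\mu_1\hat\lambda_2\hat\mu_2>0.097$.

A \emph{round} lasts from the start of a class-2 service until $V$ reaches zero. Call it \emph{quiet} if it has no class-1 arrival, or if it has exactly one and lasts at most $8.5$. A quiet round causes no switch. Let $f(y)=\sum_jf_jy^j$, where $f_j$ is the weight of the quiet rounds with $j$ class-2 arrivals. For $y\ge0$ put $x=d_1+c-\hat\lambda_2y=1.812-\hat\lambda_2y$. Integrating over the one or two service times in the round, and using $d_2<d_1$, gives
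\[
f(y)\ge\hat\mu_2\int_0^\infty e^{-xt}dt+\hat\mu_2\hat\lambda_1\hat\mu_1\,\omega(x),\qquad \omega(x)=\int_0^{8.5}\frac{t^2}2e^{-xt}dt.
\]
So $f(y)=\infty$ if $x\le0$. If $x>0$, then
\[
\hat\lambda_2(f(y)-y)\ge x+0.75/x+0.097\,\omega(x)-1.812.
\]
The right side is positive in each of three ranges. For $x\le1.05$, we have $x+0.75/x>1.732$ and $\omega(x)>0.85$. For $1.05\le x\le1.2$, we have $x+0.75/x>1.764$ and $\omega(x)>0.57$. For $x\ge1.2$, we have $x+0.75/x\ge1.825$. Thus $f$ has no fixed point in $[0,\infty)$.

Let $W$ be the total weight of the busy periods that start with one class-2 job and consist of quiet rounds. Decomposing after the first round gives $W=f(W)$, so $W=\infty$. The last round of such a busy period has no class-2 arrival, and it contributes the finite factor $f_0$. Replace it by a class-2 service during which the first arrival has class 1 and a service time in $(\gamma,\gamma+1)$. This has a fixed positive weight and triggers the switch. Hence $G(r,\gamma)=\infty$.
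\end{proof}

By Proposition~\ref{prop:clt}, the estimator of Section~\ref{sec:model} obeys no square-root CLT at any of these rates. In the first two cases our proof uses the fact that the idle period is simulated at the IS rates, as in the published likelihood ratio. In the third it does not. These findings are consistent with the below-nominal coverage in that table, but we do not claim that they are its only cause. Point estimates can also be accurate in typical runs when variance criteria fail \citep{bai}.

\section{CONCLUSION}
For Markovian non-preemptive priority queues, we found the best moment exponents that switching IS with constant rates can attain, and we characterized when they are optimal. In practice, restricting the tuned rates to the convex set $\CC_2^\circ$ secures the moment assumption of the CLT at every level. When (E1)--(E3) fail, efficiency requires a different sampler. For fixed rates on the boundary of $\CC_q$ we have only a lower bound on the moment. Non-exponential sampling densities are not covered and would be a natural next case.

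\end{document}
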